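# On the dwell times that permit stability and state-norm estimation of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time switched systems with two linear subsystems, each of which stays active for a time in a prescribed range. We determine which sets of ranges can be the exact region of input/output-to-state stability (IOSS), or equivalently of state-norm estimation. There are three results. First, among ranges that lie in a fixed compact interval of positive times and have at least a fixed positive length, these regions are precisely the open sets that are preserved by shrinking the ranges. For rational matrices they are precisely the effectively open sets of this kind. Second, a positive number is the minimum dwell time of a pair of rational Hurwitz matrices if and only if it is upper semicomputable. Some such pair therefore has a non-computable minimum dwell time. Third, for any rational dwell-time bounds $0<\delta<\Delta$, no algorithm separates systems whose state norm can be estimated at every exponential rate from systems that have an exponentially growing solution with zero input and output. In each result the state dimension is fixed, but very large.

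## 1. Introduction

A state-norm estimator is a filter that reads the input and output of a plant and returns an upper bound on the size of its state. For a single nonlinear system, such a filter exists exactly when the system is IOSS [14]. For a switched system, both properties depend on how long each subsystem stays active. This paper determines the forms that this dependence can take when there are two linear subsystems.

Müller and Liberzon [18] obtained IOSS and state-norm estimators under average dwell time. Kundu [15] treated prescribed minimum and maximum dwell times. Her criterion is an affine inequality between the shortest stay on a stable subsystem and the longest stay on an unstable one, and she notes that nothing follows when it fails. Further sufficient conditions appear in [16] and, for planar linear systems, in [23].

More is known for linear systems without outputs. Matrix inequalities bound the minimum dwell time from above [6, 10], and a hierarchy of such bounds converges to it [8]. Converse Lyapunov theorems hold for ranges of dwell times [9, 19]. For given ranges, the Lyapunov exponent can be computed to any precision [17, 19]. On the negative side, boundedness under arbitrary switching is undecidable in discrete time [5]. Shevchenko, Liu and Liu recently proved the same in continuous time, using at least three subsystems and systems that are never asymptotically stable [22]. They also proved that asymptotic stability of homogeneous polynomial vector fields is undecidable [21]. These works do not describe the exact set of stabilizing dwell times, or say whether its boundary can be computed.

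We study this set itself. It is open, it is preserved when the ranges shrink, and for rational data an algorithm can exhaust it from inside. We prove that there is no further restriction on any compact family of ranges whose lengths are bounded away from zero. In particular, away from degenerate ranges, the exact counterpart of the straight line in [15] can be any nondecreasing left-continuous curve. We also characterize the positive minimum dwell times of rational Hurwitz pairs. The answer is the class of numbers that Hochman and Meyerovitch [12] found for entropies of multidimensional shifts of finite type.

For state-norm estimation we obtain a stronger obstruction. With outputs, no algorithm can even separate the case in which every decay rate is achievable from the case in which the state can grow exponentially unobserved. This contrasts with the computability of the Lyapunov exponent.

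All three results come from one construction. It produces two Hurwitz matrices whose solutions avoid decay only if the successive dwell times carry out a prescribed computation.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbf 1$ is a vector of ones. Products, powers and exponentials of vectors are taken entrywise, except that $\alpha^\nu$ is a monomial when $\nu$ is a multi-index. If $\Lambda$ is diagonalizable with positive integer eigenvalues, $\theta^\Lambda$ is the matrix polynomial in $\theta$ that equals $e^{-t\Lambda}$ at $\theta=e^{-t}$. It vanishes at $\theta=0$, and its coefficients are rational if $\Lambda$ is rational.

## 2. Problem statement

We study the system

$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}v,\qquad y=C_{\sigma(t)}x,\qquad x(0)=x_0\in\mathbb R^d. \tag{1}$$

The switching signal $\sigma:[0,\infty[\to\{1,2\}$ is right-continuous and piecewise constant, with switching instants $0=\tau_0<\tau_1<\cdots$. Each interval $[\tau_k,\tau_{k+1}[$ is an *activation*.

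A *restriction* is a pair $D=(D_1,D_2)$, where $D_p=[\delta_p,\Delta_p]$ or $D_p=[\delta_p,\infty[$, with $\delta_p>0$. The set $\mathcal S_D$ consists of the signals for which each activation of subsystem $p$ has length in $D_p$. An infinite activation of $p$ is allowed when $D_p$ is unbounded.

**Definition 1.** The restriction $D$ is *stabilizing* if (1) is IOSS under every $\sigma\in\mathcal S_D$. That is, for each such $\sigma$ there are $\beta\in\mathcal{KL}$ and $\chi_1,\chi_2\in\mathcal K_\infty$ such that all solutions satisfy

$$\|x(t)\|\le\beta(\|x_0\|,t)+\chi_1(\|v\|_{[0,t]})+\chi_2(\|y\|_{[0,t]}),$$

where $\|\cdot\|_{[0,t]}$ is the essential supremum norm. The system is *globally uniformly exponentially stable* (GUES) on $\mathcal S_D$ if there are $K,\mu>0$ such that $\|x(t)\|\le Ke^{-\mu t}\|x_0\|$ whenever $v=0$ and $\sigma\in\mathcal S_D$.

**Definition 2** ([15, 18]). A system $\dot z=g(t,z,v,y)$ is a *state-norm estimator* on $\mathcal S_D$ if it is input-to-state stable with respect to $(v,y)$ and there are $\bar\beta\in\mathcal{KL}$, $\bar\chi\in\mathcal K_\infty$ such that

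$$\|x(t)\|\le\bar\beta(\|x_0\|+\|z_0\|,t)+\bar\chi(\|z(t)\|)$$

for all $\sigma\in\mathcal S_D$, all initial states and all inputs.

The *minimum dwell time* of a Hurwitz pair $(A_1,A_2)$ is the infimum of those $\delta>0$ for which (1) is GUES when $D_1=D_2=[\delta,\infty[$.

**Problem 1.** Which sets of restrictions are the stabilizing set of a system (1)? Which numbers are minimum dwell times?

**Problem 2.** Given rational matrices and a restriction, can one decide whether a state-norm estimator exists, or approximate the best decay rate of such an estimator?

## 3. Preliminaries

A solution of (1) is *hidden* if $v\equiv0$ and $y\equiv0$. The only estimator we need is

$$\dot z=-\mu z+\|v\|+\|y\|. \tag{2}$$

We say that it *achieves the rate* $\mu>0$ if it satisfies Definition 2 with $\bar\beta(r,t)=Ke^{-\mu t}r$ and $\bar\chi(r)=Kr$ for some $K$.

The next two propositions are standard in kind. Condition (d) is a form of uniform detectability [1].

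**Proposition 1.** *For a bounded restriction $D$, the following are equivalent.*

- *(a) $D$ is stabilizing.*
- *(b) A state-norm estimator exists on $\mathcal S_D$.*
- *(c) Every hidden solution with $\sigma\in\mathcal S_D$ tends to zero.*
- *(d) There are positive integers $N,K$ such that $\|x(\tau_N)\|-K\int_0^{\tau_N}\|y\|<\frac12$ whenever $\sigma\in\mathcal S_D$, $v=0$ and $\|x_0\|=1$.*

*If $C_1=C_2=0$, these conditions are equivalent to GUES. If zero is the only hidden solution, then (2) achieves every rate.*

**Proposition 2.** *Let $A_1,A_2$ be Hurwitz and let $D$ be any restriction. Then (1) is GUES on $\mathcal S_D$ if and only if, for some $N$, the norms of the transition matrices over $N$ consecutive admissible activations have supremum less than $1$.*

A subset of $\mathbb R^k$ is *effectively open* if it is the union of a family of open rational boxes listed by a program. Its complement is then *effectively closed*. A subset $R$ of a rational polytope $\mathcal W$ is *effectively open in $\mathcal W$* if $\mathcal W\setminus R$ is effectively closed. A real number is *upper semicomputable* if a program lists the rationals greater than it. Such a number need not be computable.

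We use two elementary facts of computable analysis [24]. Maximizing a computable function over a cube or a sphere gives a computable function of the remaining variables. Strict sublevel sets of computable functions are effectively open, uniformly in the function.

All proofs are in Section 7.

## 4. Main results

### 4.1. Stabilizing dwell times

Fix rationals $0<a<b$ and $0<\varepsilon<b-a$. We identify a bounded restriction with its endpoints and put

$$\mathcal W=\{(\delta_1,\delta_2,\Delta_1,\Delta_2)\in[a,b]^4:\ \Delta_p-\delta_p\ge\varepsilon,\ p=1,2\}.$$

A set $R\subseteq\mathcal W$ is *hereditary* if, whenever it contains $D$, it contains every $D'\in\mathcal W$ with $D'_1\subseteq D_1$ and $D'_2\subseteq D_2$.

**Theorem 1.** *There is $d=d(a,b,\varepsilon)$ such that the following are equivalent for every $R\subseteq\mathcal W$.*

- *(i) $R$ is hereditary and open in $\mathcal W$.*
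- *(ii) $R$ is the set of stabilizing restrictions in $\mathcal W$ of some system (1), of any dimension.*
- *(iii) There are Hurwitz $d\times d$ matrices $A_1,A_2$ such that $R$ is the set of $D\in\mathcal W$ for which (1) is GUES on $\mathcal S_D$.*

*The equivalence remains true if "open" is replaced by "effectively open" and all matrices are required to be rational.*

The next statement concerns the signals of [15], for one stable and one unstable subsystem.

**Corollary 1.** *Let $\psi:[a,b-\varepsilon]\to\mathbb R$ be nondecreasing and left-continuous. There is a system (1) with zero output matrices, $A_1$ Hurwitz and $A_2$ having a positive eigenvalue, with the following property. For $\check\delta\in[a,b-\varepsilon]$ and $\hat\Delta\in[a+\varepsilon,b]$, the restriction $([\check\delta,b],[a,\hat\Delta])$ is stabilizing if and only if $\hat\Delta<\psi(\check\delta)$. The dimension does not depend on $\psi$.*

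For example, $\psi$ may be a Cantor function or may have a dense set of jumps.

**Remark 1.** The implication (i)⇒(iii) fails for $\varepsilon=0$. When $D_1=D_2=\{s\}$, GUES means that $e^{sA_2}e^{sA_1}$ is Schur stable. By the Schur–Cohn criterion this is a finite system of analytic inequalities in $s$, so it holds on a finite union of subintervals of $[a,b]$. The restrictions that avoid a given Cantor set form an open hereditary set without this property.

**Theorem 2.** *A number $\tau>0$ is the minimum dwell time of a pair of rational Hurwitz matrices if and only if it is upper semicomputable. There is one dimension $d$ in which all these numbers occur. In that dimension, no algorithm separates the rational Hurwitz pairs with minimum dwell time $1$ from those with minimum dwell time $2$.*

Here an algorithm *separates* two classes if it halts on each member of either class and reports the class correctly.

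**Remark 2.** For some rational pair, therefore, no computable sequence of lower bounds converges to the minimum dwell time, and the upper bounds of [8] have no computable rate of convergence. This is consistent with [17, 19]. In our examples the Lyapunov exponent is zero on a whole interval of dwell times, and it is the right endpoint of that interval that cannot be computed.

### 4.2. State-norm estimation

Fix a rational $\lambda>0$. Consider two opposite situations for a system and a restriction.

- **(E)** For any $B_1,B_2$, the filter (2) achieves every rate $\mu>0$.
- **(H)** Some hidden solution satisfies $\inf_{t\ge0}e^{-\lambda t}\|x(t)\|>0$.

**Theorem 3.**

- *(i) For every hereditary set $R$ that is open in $\mathcal W$, there is a system of dimension $d(a,b,\varepsilon)$ that satisfies (E) for all $D\in R$ and (H) for all $D\in\mathcal W\setminus R$.*
- *(ii) Let $D_1=D_2=[\delta,\Delta]$ with rational $0<\delta<\Delta$. There is $d=d(\delta,\Delta)$ such that no algorithm separates (E) from (H) for rational systems of dimension $d$. In the same dimension, GUES on $\mathcal S_D$ is undecidable for rational Hurwitz pairs.*

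Both questions in Problem 2 thus have a negative answer. In particular, no algorithmically checkable condition can replace that of [15] and be both necessary and sufficient, even for two linear subsystems.

### 4.3. The realization result

The three theorems rest on the following statement. Write $\mathbf D=D_1\times D_2\times D_1\times D_2$.

**Proposition 3.** *Fix rationals $0<a<b$ and a nondegenerate closed interval $D_0\subseteq[a,b]$ with rational endpoints. There is $d$ with the following property. For each closed $F\subseteq[a,b]^4$ there is a system (1) of dimension $d$, with $A_1,A_2$ Hurwitz, such that for every restriction with $D_1,D_2\subseteq[a,\infty[$:*

- *(a) the transition matrices are bounded uniformly over $\mathcal S_D$;*
- *(b) if $F\cap\mathbf D=\emptyset$, the system is GUES on $\mathcal S_D$, and if $D$ is also bounded, zero is the only hidden solution;*
- *(c) if $F\cap\mathbf D\ne\emptyset$ and $D_0\subseteq D_1\cap D_2$, some hidden solution with $\sigma\in\mathcal S_D$ is bounded away from zero.*

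*If $F$ is effectively closed, the matrices can be chosen rational and computed from a program for $F$.*

## 5. A numerical example

A small system shows how a vanishing output can enforce a dwell time. Let $\mathbf m(s)=(1,s,s^2,s^3)^{\mathsf T}$. In the basis $\mathbf m(0),\dots,\mathbf m(3)$, the linear flow $\mathbf m(s)\mapsto\mathbf m(s+t)$ has the generator

$$\Gamma_0=\frac16\begin{pmatrix}-11&-2&1&-2\\18&-3&-6&9\\-9&6&3&-18\\2&-1&2&11\end{pmatrix}.$$

Take $d=6$. In subsystem 1, let $(x_1,x_2,x_3,x_4)$ follow $\Gamma_0$, while $(x_5,x_6)$ stays constant and is the output. In subsystem 2, let $(x_2,x_1,x_5,x_6)$ follow $\Gamma_0$, while $(x_3,x_4)$ stays constant and is the output.

Along a hidden solution, $x_3,\dots,x_6$ vanish at $\tau_1,\tau_2,\dots$. Hence an activation of subsystem 1 of length $t$, other than the initial activation, sends $(x_1,x_2)$ to a pair $(x_1',x_2')$ with

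$$x_1\mathbf m(t)+x_2\mathbf m(t+1)=x_1'\mathbf m(0)+x_2'\mathbf m(1).$$

Any four distinct points of the curve $\mathbf m$ are linearly independent. A nonzero solution therefore requires $t=1$, $x_2=x_1'=0$ and $x_2'=x_1$. Likewise, subsystem 2 must last one time unit, and it returns the value to the first coordinate. So a nonzero hidden solution exists exactly when $1\in D_1\cap D_2$.

Now add the identity to both matrices, and let $D=([\check\delta,\frac32],[\frac12,\hat\Delta])$. If $\check\delta>1$ or $\hat\Delta<1$, then (2) achieves every rate. Otherwise a hidden solution grows like $e^t$. The stabilizing region is already nonconvex in this example.

## 6. Concluding remarks

We have characterized the stabilizing regions of two linear subsystems on the polytopes $\mathcal W$, and the positive minimum dwell times of rational Hurwitz pairs. Our dimensions come from a universal machine and from tensor products, and we have not tried to reduce them. The smallest dimension in which a non-computable minimum dwell time occurs remains open. The construction needs a positive minimum dwell time and ranges of positive length, so it does not address arbitrary switching or fixed dwell times.

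## 7. Proofs of our results

### 7.1. The preliminary results

*Proof of Proposition 1.* Each of (a) and (b) implies (c) by definition.

Assume (c). Identify a signal with its initial value and its sequence of dwell times. The pairs $(\sigma,x_0)$ with $\|x_0\|=1$ then form a compact space $\Omega$. Let $\Omega_N$ be the closed set of pairs whose zero-input solution has $\int_0^{\tau_N}\|y\|=0$. The open sets

$$(\Omega\setminus\Omega_N)\cup\{\min_{k\le N}\|x(\tau_k)\|<\tfrac12\}$$

increase with $N$ and cover $\Omega$. One of them, with $N=N_0$, is therefore all of $\Omega$.

For a pair in $\Omega_N$, the norm is thus halved within $N_0$ activations whenever at least $N_0$ of the first $N$ activations remain. Hence $\|x(\tau_N)\|=O(2^{-N/N_0})$ on $\Omega_N$. Fix $N$ for which this bound is below $\frac12$. On the compact set where $\|x(\tau_N)\|\ge\frac12$, the integral of $\|y\|$ has a positive minimum. This gives (d).

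Assume (d). By variation of constants, all solutions satisfy

$$\|x(\tau_{(k+1)N})\|\le\tfrac12\|x(\tau_{kN})\|+K'\int_{\tau_{kN}}^{\tau_{(k+1)N}}(\|v\|+\|y\|)$$

for some $K'$. Since dwell times are bounded, iteration gives $\mu,K''>0$ with

$$\|x(t)\|\le K''e^{-\mu t}\|x_0\|+K''\int_0^te^{-\mu(t-s)}\bigl(\|v(s)\|+\|y(s)\|\bigr)\,ds. \tag{3}$$

This implies (a), shows that (2) achieves the rate $\mu$, and gives GUES when $C_1=C_2=0$. Conversely, GUES implies (c).

If zero is the only hidden solution, some $\Omega_N$ is empty by compactness. The factor $\frac12$ can then be replaced by $0$, so (3) holds for every $\mu>0$ with a suitable $K''$. ∎

*Proof of Proposition 2.* Necessity follows from $\tau_N\ge N\min(\delta_1,\delta_2)$. For sufficiency, note that $e^{t(A_p+\mu I)}\to e^{tA_p}$ uniformly in $t\ge0$ as $\mu\to0$. For small $\mu>0$, the matrices $A_p+\mu I$ are therefore Hurwitz and satisfy the same condition. Their transition matrices are uniformly bounded, which is GUES for (1) with rate $\mu$. ∎

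### 7.2. Closed sets as polynomial recurrences

A stability problem does not let us choose the initial state. We therefore need a machine that performs arbitrarily long correct computations in every infinite run, however it starts. Achieving this by recursion is Hooper's idea [13], and the procedure below is modelled on aperiodic machines such as that of [7]. The coding of stacks by real numbers is standard; see [4]. Undoing steps from a recorded history is due to Bennett [3].

The *driver* has two stacks $\mathsf L,\mathsf R$ over $\{0,1\}$. It executes the following procedure, where $(X,Y)$ is $(\mathsf L,\mathsf R)$ or $(\mathsf R,\mathsf L)$.

```
Sweep(X,Y):
 1  push 0 on X
 2  while top(Y) = 1:  call Sweep(Y,X); move a 1 from Y to X
 3  while top(X) = 1:  move a 1 from X to Y; call Sweep(Y,X);
                       check that top(Y) = 1
 4  pop the 0 from X; return
```

A third stack stores return addresses. The finite control holds the position in the program and the order of $(X,Y)$, which is reversed at each call and each return. An impossible operation or a failed check blocks the machine. A run may start in any control state, with any finite or infinite words on the three stacks.

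Let $|X|\in\mathbb N\cup\{\infty\}$ be the number of consecutive ones on top of $X$. The *size* of a call Sweep$(X,Y)$ is $|Y|$ at entry.

**Lemma 1.** *Every infinite run makes calls Sweep$(\mathsf L,\mathsf R)$ of every finite size.*

*Proof.* By induction on $n$, a call of finite size $n$ makes calls of sizes $0,\dots,n-1$ in line 2 and $n-1,\dots,0$ in line 3. It then returns with $\mathsf L$ and $\mathsf R$ restored. It can block only by reading an empty stack. A call of infinite size makes calls of all finite sizes. Since nested calls alternate the order of the stacks, it suffices to show that the sizes in an infinite run have no finite bound.

Suppose they do. Then every call made during the run returns and restores the stacks. Delete these calls. What remains is infinite. It consists of the rest of the invocation in which the run starts, then the rest of the invocation to which that one returns, and so on.

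None of these invocations lasts forever. Indeed, $|X|$ is the size of the call made in each pass of a loop. It increases by one per pass in line 2 and decreases by one per pass in line 3. Hence there are infinitely many of these invocations.

Let $m_k$ be the value of $|Y|$ when the $k$th one returns. The next one has the stacks in the opposite order, so it resumes with $|X|=m_k$. It also has $|Y|\ge1$, since otherwise it would block. Moves preserve $|X|+|Y|$, and $|X|=0$ on reaching line 4. Therefore $m_{k+1}\ge m_k+1$. When $m_k\ge1$, this invocation makes a call of size at least $m_k-1$ in line 3. The sizes are thus unbounded, a contradiction. ∎

**Lemma 2.** *Let $\mathcal F\subseteq[0,1]^m$ be effectively closed. There are $n_0$ and a finite union $\mathcal R$ of rational polytopes in $[0,1]^{m+2n_0}$ such that $s\in\mathcal F$ if and only if some sequence $(\mathbf c_k)_{k\ge0}$ in $[0,1]^{n_0}$ satisfies $(s,\mathbf c_k,\mathbf c_{k+1})\in\mathcal R$ for all $k$.*

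*Proof.* For a binary word $\mathsf w$, let $[\mathsf w]\subseteq[0,1]$ be the closed dyadic interval of numbers that have a binary expansion starting with $\mathsf w$. Call $(\mathsf w_0,\dots,\mathsf w_m)$ *safe* if

$$\max_{1\le i\le m}|s_i-g_i|>g_0\quad\text{for all } s\in\mathcal F\text{ and all } g_i\in[\mathsf w_i],\ 0\le i\le m.$$

Safety says that a certain compact rational box misses $\mathcal F$. By compactness, a program can list the safe tuples.

Choose a deterministic multistack machine $\mathcal M$ that starts with only a bottom marker on each stack, never removes these markers and never halts. Let it have $m+1$ output stacks and a state *test*. The tuples on the output stacks, read from the top, at its visits to *test* are to be exactly the safe tuples.

Attach a register $g_i\in[0,1]$ to the $i$th output stack. Pushing a digit $c$ replaces $g_i$ by $(g_i+c)/2$, and popping $c$ replaces it by $2g_i-c$. Markers leave it unchanged. The machine blocks if a register would leave $[0,1]$.

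Couple $\mathcal M$ to the driver through one more stack, the *history*, as follows.

- When the driver pushes $0$ on $\mathsf L$, record the control state of $\mathcal M$, push a new marker on each stack of $\mathcal M$, and put $\mathcal M$ in its initial state.
- When the driver pushes $1$ on $\mathsf L$, perform one step of $\mathcal M$ and record the transition used.
- When the driver pops $\mathsf L$, pop the history and undo the recorded operation. Block if this is impossible.
- When $\mathcal M$ is in the state *test*, block unless $\max_{1\le i\le m}|s_i-g_i|\ge g_0$.

Each pop of a symbol pushed during the run exactly undoes the matching push. Suppose that the top of $\mathsf L$ consists of $k$ ones above a zero pushed during the run. It follows that $\mathcal M$, above its latest markers, is in the configuration it reaches after $k$ steps. Moreover, $g_i\in[\mathsf w_i]$ for its current output words $\mathsf w_i$.

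Let $s\in\mathcal F$. Start Sweep$(\mathsf L,\mathsf R)$ with $\mathsf R=111\cdots$ and with $\mathcal M$ outside the state *test*. The first zero pushed on $\mathsf L$ is never removed. Hence only safe tuples are tested, and the run is infinite.

Let $s\in[0,1]^m\setminus\mathcal F$. For a small dyadic $\gamma=2^{-k}$, there is a safe tuple with $[\mathsf w_0]=[\gamma,2\gamma]$ and with each $[\mathsf w_i]$, $i\ge1$, containing $s_i$ and shorter than $\gamma$. The test of this tuple fails. By Lemma 1 every infinite run would reach it, so there is no infinite run.

Finally, code control states by distinct rationals. Code a stack over $\{0,\dots,c-1\}$ by a number $u\in[0,1]$, with "push $i$" acting as $u\mapsto(u+2i)/(2c)$. The images of these maps are disjoint closed intervals. They determine the top symbol and the pop operation, and a number outside all of them acts as an empty stack. Every step is now affine on each of finitely many rational polytopes. Its graph is the required set $\mathcal R$. ∎

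For the rest of this subsection and the next two, fix $a,b,D_0$ as in Proposition 3. Choose a nondegenerate closed interval $J\subseteq e^{-D_0}$ with rational endpoints, and a rational $\theta_*$ in its interior.

**Lemma 3.** *There are an even $n\ge4$ and a rational polynomial $P_\omega(\xi,\xi')$ in $\omega\in\mathbb R$ and $\xi,\xi'\in\mathbb R^n$ with the following property. Call a sequence $(\xi_k)_{k\ge0}$ in $[0,1]^n$ a* chain *if $P_\omega(\xi_k,\xi_{k+1})=0$ for all $k$. For each closed $F\subseteq[a,b]^4$ there is $\omega\in[0,1]$ such that:*

- *every chain lies in $\{e^{-s}\}\times J^{n-4}$ for some $s\in F$;*
- *every $s\in F$ arises from some chain.*

*If $F$ is effectively closed, a rational such $\omega$ can be computed from a program for $F$.*

*Proof.* We first build a universal closed set. List the open rational boxes of $\mathbb R^4$ as $\mathcal B_1,\mathcal B_2,\dots$. Let $\mathcal U_k\subseteq\mathbb R^4$ be the effectively open set listed by the $k$th program. Let $O_k$ be the union of the intervals $]i2^{-k-1},(i+1)2^{-k-1}[$ with $i$ odd and $0<i<2^k$. Define

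$$\mathcal F=[0,1]^5\setminus\bigcup_{k\ge1}\Bigl((O_k\times\mathcal B_k)\cup\bigl(\,]1-2^{-k},1-2^{-k-1}[\,\times\,\mathcal U_k\bigr)\Bigr).$$

This set is effectively closed.

If $F$ is effectively closed, then so is $e^{-F}$, uniformly in a program for $F$. Thus $e^{-F}$ is the section of $\mathcal F$ at $\omega=1-3\cdot2^{-k-2}$, for an index $k$ that we can compute. This covers $F=\emptyset$. For an arbitrary nonempty closed $F$, let $\omega$ be the sum of $2^{-k-1}$ over all $k$ with $\mathcal B_k\cap e^{-F}=\emptyset$. Infinitely many boxes miss $e^{-F}$ and infinitely many meet it. Hence $\omega\in O_k$ exactly for the indices in the sum, and the section at $\omega$ is again $e^{-F}$.

Apply Lemma 2 to $\mathcal F$, writing its points as $(\omega,\vartheta)$. Describe each polytope of $\mathcal R$ by rational affine inequalities $f_i\ge0$, scaled so that $f_i\le1$ on the unit cube. Let $\xi$ consist of $\vartheta$, the configuration $\mathbf c$, slack variables $u_i$, and a companion $\tilde g$ for each coordinate $g$ of $(\mathbf c,u)$. The number of coordinates is even. Put

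$$P_\omega=\|\vartheta-\vartheta'\|^2+\sum_g\bigl((2g-1)^2+(2\tilde g-1)^2-1\bigr)^2+\prod_{\text{polytopes}}\ \sum_i\bigl(f_i(\omega,\vartheta,\mathbf c,\mathbf c')-u_i\bigr)^2 .$$

The first term keeps $\vartheta$ constant. The second confines the other coordinates of $\xi$ to $[0,1]$. The third expresses membership in $\mathcal R$. It remains to rescale all coordinates except $\vartheta$ affinely from $[0,1]$ to $J$. ∎

### 7.3. Testing a recurrence with stable flows

All constants in this subsection and the next are uniform in $\omega\in[0,1]$. This is why the final dimension does not depend on $F$.

**Lemma 4.** *Let $\Theta\ge1$ be rational, let $Z\subset\mathbb Q\setminus\{1\}$ be finite, and let $\gamma,\epsilon>0$. There is a rational polynomial $\phi$ that vanishes on $Z\cup\{0\}$, has $\phi(1)=1$, and satisfies, for $\theta\in[0,\Theta]$,*

$$0\le\phi(\theta)\le e^{-(\theta-1)^2},\qquad \phi(\theta)\le\epsilon(\theta-s)^2\ \text{ if } s\in Z\text{ and }|\theta-1|\ge\gamma .$$

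*Proof.* Take

$$\phi(\theta)=\Bigl(1-\frac{(\theta-1)^2}{\Theta^2}\Bigr)^m\prod_{s\in Z\cup\{0\}}\Bigl(1-\frac{(\theta-1)^2}{(s-1)^2}\Bigr)^2 .$$

On $[0,\Theta]$ the first factor lies between $0$ and $e^{-m(\theta-1)^2/\Theta^2}$. For some $K$ independent of $m$, the product over $s$ is at most $e^{K(\theta-1)^2}$, and at most $K(\theta-s)^2$ for each $s\in Z$. Choose $m$ large. ∎

The next lemma shows that a loss of order $q$ absorbs small couplings of order $\sqrt q$.

**Lemma 5.** *Let $0<c\le1$, $0\le q\le1$ and $0<\epsilon\le c/8$. If nonnegative numbers satisfy*

$$X'\le(1-cq)X+\epsilon\sqrt q\,Y,\qquad Y'\le\epsilon\sqrt q\,X+\epsilon Y,$$

*then $X'^2+Y'^2\le(1-cq/2)X^2+Y^2/2$.*

*Proof.* Square both inequalities and use $2\sqrt q\,XY\le qX^2+Y^2$. The sum is at most $\bigl(1-cq+(\epsilon+2\epsilon^2)q\bigr)X^2+(\epsilon+3\epsilon^2)Y^2$. ∎

We now build a matrix that stores a vector $\alpha$, tests a polynomial equation on it, and erases it with a second vector $\beta$.

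**Lemma 6.** *Let $P(\alpha)$ be a polynomial in $\alpha\in\mathbb R^k$ with coefficients in $\mathbb Q[\omega]$, and let $\Theta\ge1$ be rational. There are a coordinate space $W$ with first basis vector $w$, a constant $c>0$, and the following matrices on $W$:*

- *commuting diagonalizable rational matrices $\Lambda_1,\dots,\Lambda_k$ with positive integer eigenvalues;*
- *invertible matrices $Q,U$ that, like their inverses, have entries in $\mathbb Q[\omega]$.*

*For $\alpha,\beta\in[0,\Theta]^k$, put*

$$E(\alpha)=\prod_i\alpha_i^{\Lambda_i},\qquad M=QE(\beta)UE(\alpha)Q,\qquad q=\min\{1,\|\alpha\beta-\mathbf 1\|^2+P(\alpha)^2\}.$$

*Then $\|M\|\le1-cq$. If $q=0$, then $Mw=w$. If $Mw$ is a nonzero multiple of $w$, then $q=0$.*

We call $M$ a *test* and $q$ its *defect*.

*Proof.* Take $\phi$ from Lemma 4 for the interval $[0,\Theta^2]$. Let $r\ge2$ exceed the degrees of $\phi$ and $P$. The polynomials

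$$\Phi(\alpha)=\prod_i\phi(\alpha_i),\qquad P_1(\alpha)=\alpha_1\cdots\alpha_kP(\alpha),\qquad P_2(\beta)=(\beta_1\cdots\beta_k)^rP(1/\beta)$$

involve only exponents $\nu\in\{1,\dots,r\}^k$. Let $[\Phi],[P_1],[P_2]$ be their coefficient vectors, and let $E_0(\alpha)=\operatorname{diag}(\alpha^\nu)$. On two copies of the coefficient space, put $E=E_0\oplus E_0$. Define columns $w,u$ and rows $w^*,\ell$ by

$$w=(\mathbf 1,0),\qquad u=(0,[P_2]),\qquad w^*=([\Phi],\mathbf 1),\qquad \ell=([P_1],0).$$

Then $w^*w=1$ and $\ell u=0$. For a small rational $\epsilon>0$, let $U=I-\epsilon u\ell$, whose inverse is $I+\epsilon u\ell$. The matrix $M_0=E(\beta)UE(\alpha)$ satisfies

$$\begin{aligned}M_0w&=E(\alpha\beta)w-\epsilon P_1(\alpha)E(\beta)u,\\ w^*M_0&=w^*E(\alpha\beta)-\epsilon P_2(\beta)\,\ell E(\alpha),\\ w^*M_0w&=\Phi(\alpha\beta)-\epsilon P_1(\alpha)P_2(\beta).\end{aligned} \tag{4}$$

Write $\varrho=\|\alpha\beta-\mathbf 1\|$. Comparing monomials gives

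$$P_2(\beta)=(\beta_1\cdots\beta_k)^rP(\alpha)+O(\varrho). \tag{5}$$

If $\varrho\le\frac12$, all $\alpha_i$ and $\beta_i$ are at least $1/(2\Theta)$. Then (5) and Young's inequality give constants $c_1,K_1>0$ with

$$P_1(\alpha)P_2(\beta)\ge c_1P(\alpha)^2-K_1\varrho^2 .$$

After increasing $K_1$, this also holds for $\varrho\ge\frac12$, because all quantities are bounded. In addition, $0\le\Phi(\alpha\beta)\le e^{-\varrho^2}\le1-c_2\varrho^2$ for some $c_2>0$. For small $\epsilon$ we obtain $-\frac12\le w^*M_0w\le1-c_3q$ with $0<c_3\le\frac12$. By (4) and (5), both $M_0w-w$ and $w^*M_0-w^*$ are $O(\sqrt q)$.

Change to a rational basis consisting of $w$ and a basis of $\ker w^*$, and use the Euclidean norm of these coordinates. The first diagonal entry of $M_0$ has modulus at most $1-c_3q$. The other entries of its first row and column are $O(\sqrt q)$, and all entries are bounded. Take $Q=\operatorname{diag}(1,\epsilon',\dots,\epsilon')$ with a small rational $\epsilon'>0$. Lemma 5 gives $\|M\|^2\le1-c_3q/2$.

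If $q=0$, then (4) gives $Mw=w$. Conversely, suppose that $Mw$, and hence $M_0w$, is a nonzero multiple of $w$. In the original coordinates, the first block of $M_0w$ shows that all monomials $(\alpha\beta)^\nu$ are equal and nonzero. Thus $\alpha\beta=\mathbf 1$. The second block then gives $P_1(\alpha)[P_2]=0$, so $P(\alpha)=0$. ∎

Two overlapping tests suffice to check a chain. Let $p(j)=1$ for odd $j$ and $p(j)=2$ for even $j$.

**Lemma 7.** *There are an even $L$, a coordinate space $H$, and $L$-periodic sequences of matrices $G_j,T_j,\Pi_j$ on $H$ such that:*

- *$G_j$ is rational and diagonalizable with negative integer eigenvalues;*
- *$T_j$ is invertible, and $T_j^{\pm1}$ have entries in $\mathbb Q[\omega]$;*
- *$\Pi_j$ is rational and commutes with $G_j$.*

*Call a sequence $h_{j+1}=T_j\theta_j^{-G_j}h_j$, $j\ge j_0$, with $\theta_j\in[0,1]$, an* orbit. *For $F$ and $\omega$ as in Lemma 3 and any restriction $D$, the following hold.*

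- *(a) All orbits satisfy $\|h_j\|\le K\|h_{j_0}\|$ with one constant $K$.*
- *(b) Let an orbit have $\theta_j\in e^{-D_{p(j)}}\cup\{1\}$ for all $j$. Suppose that it does not tend to zero, or that $h_j\ne0$ and $\Pi_jh_j=0$ for all $j$. Then $F\cap\mathbf D\ne\emptyset$.*
- *(c) Suppose that $F\cap\mathbf D\ne\emptyset$ and $D_0\subseteq D_1\cap D_2$. Then some orbit with $j_0=1$ has $\theta_j=e^{-t_j}$, $t_j\in D_{p(j)}\cap[a,b]$ and $\Pi_jh_j=0$ for all $j$, and $\inf_j\|h_j\|>0$.*

*Proof.* Let $L=4n+2$. We call an index $j$ a *slot*, and the slots $kL+1,\dots,kL+L$ the $k$th *round*. Name the values $\theta_j$ of this round, in order,

$$\xi_k,\ \xi_k',\ \eta_k,\ \eta_k'\in[0,1]^n,\qquad \zeta_k,\ \zeta_k'\in[0,1].$$

Choose a positive integer $\kappa$ with $[\theta_*,\theta_*e^{b/\kappa}]\subseteq J$, and write $\hat\theta=(\theta/\theta_*)^\kappa$. Apply Lemma 6 twice, with $\Theta=\theta_*^{-\kappa}$ and the following data.

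| Test | Polynomial | $\alpha$ | $\beta$ | Slots used, counted from $kL$ |
|---|---|---|---|---|
| $M^{\mathrm I}_k$ | $P_\omega$ | $(\xi_k,\xi_k')$ | $(\hat\eta_k,\hat\eta_k')$ | $1,\dots,4n$ |
| $M^{\mathrm{II}}_k$ | $0$ | $(\hat\eta_k',\hat\zeta_k)$ | $(\xi_{k+1},\hat\zeta_k')$ | $3n+1,\dots,L+n$ |

In each test, the slots of $\alpha$ precede those of $\beta$. A slot used by a test contributes the factor $\theta_j^{\Lambda_i}$ or $\theta_*^{-\kappa\Lambda_i}\theta_j^{\kappa\Lambda_i}$. Give it the generator $-\Lambda_i$ or $-\kappa\Lambda_i$, respectively, and give an unused slot the generator $0$. Attach each constant factor, including $Q$ and $U$, to the slot after which it is applied.

This defines periodic sequences $G_j^{\mathrm I},T_j^{\mathrm I}$ and $G_j^{\mathrm{II}},T_j^{\mathrm{II}}$. For the first, the product over $L$ slots starting at $j\equiv4n+1$ is one of the matrices $M_k^{\mathrm I}$. For the second, the product over $L$ slots starting at $j\equiv n+1$ is one of the matrices $M_k^{\mathrm{II}}$.

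On $H=W^{\mathrm I}\otimes W^{\mathrm{II}}$, put

$$G_j=G_j^{\mathrm I}\otimes I+I\otimes G_j^{\mathrm{II}},\qquad T_j=T_j^{\mathrm I}\otimes T_j^{\mathrm{II}},$$

$$\Pi_{4n+1}=(I-ww^{\mathsf T})\otimes I,\qquad \Pi_{n+1}=I\otimes(I-ww^{\mathsf T}),$$

and $\Pi_j=0$ for the other residues. Every slot is used by at least one test, so the eigenvalues of $G_j$ are negative integers. The commutation holds because $G^{\mathrm I}_{4n+1}=0$ and $G^{\mathrm{II}}_{n+1}=0$.

(a) The product over any stretch of slots is a Kronecker product of two matrices. Each of them is a product of complete tests, which have norm at most $1$, and at most $2L$ further bounded factors.

(b) We first show that the defects of both tests tend to zero. If the orbit does not tend to zero, this follows from $\|M\|\le1-cq$ and the factorization in (a).

In the other case, for $j\equiv4n+1$ both $h_j$ and $h_{j+L}$ are nonzero elements of $w\otimes W^{\mathrm{II}}$. Hence the corresponding $M_k^{\mathrm I}w$ is a nonzero multiple of $w$, and its defect is zero. The slots $j\equiv n+1$ give the same conclusion for the second test.

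Now take a limit point of the shifts of $(\theta_j)$ by whole rounds. Its entries lie in $e^{-D_{p(j)}}\cup\{0,1\}$, and all its defects vanish. Thus

$$P_\omega(\xi_k,\xi_k')=0,\qquad \xi_k'\hat\eta_k'=\mathbf 1=\hat\eta_k'\xi_{k+1}.$$

So $\xi_k'=\xi_{k+1}$, and $(\xi_k)$ is a chain. Its first four coordinates are $e^{-s}$ with $s\in F$. None of them is $0$ or $1$, so $s\in\mathbf D$.

(c) Take a chain $(\xi_k)$ for some $s\in F\cap\mathbf D$, and put

$$\xi_k'=\xi_{k+1},\qquad \eta_k=\theta_*\xi_k^{-1/\kappa},\qquad \eta_k'=\theta_*\xi_{k+1}^{-1/\kappa},\qquad \zeta_k=\zeta_k'=\theta_*.$$

All defects vanish. The coordinates of the chain lie in $[e^{-b},1]$, so those of $\eta_k$ and $\eta_k'$ lie in $J$. Since $n$ is even, each $\theta_j$ either lies in $J$ or equals $e^{-s_i}$ with $i$ of the same parity as $j$. The times $t_j$ are therefore as required.

All slot matrices along this sequence are invertible. Choose $h_1=h^{\mathrm I}\otimes h^{\mathrm{II}}$ so that the first factor equals $w$ at slot $4n+1$ and the second equals $w$ at slot $n+1$. By Lemma 6 this repeats in every round, so $\Pi_jh_j=0$. At any slot, each factor is carried to $w$ by at most $L$ bounded matrices. Hence $\inf_j\|h_j\|>0$. ∎

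### 7.4. Reduction to two subsystems

*Proof of Proposition 3.* We arrange $L$ cells in a ring. A vector enters cell $j$, is carried to its middle by one subsystem, follows $G_j$ there under the other subsystem, and is then carried to the next cell. We construct Lyapunov functions that never increase from one switch to the next, and then examine the case of equality, as in [2, 11].

**Step 1: norms on $H$.** As in [20], let $\|h\|_j$ be the supremum of $\|h_i\|$ over all $i\ge j$ and all orbits that start at $h_j=h$. Put $\|h\|_j'=\|T_jh\|_{j+1}$. These norms are $L$-periodic in $j$. By Lemma 7(a), they and the Euclidean norm are mutually comparable within a factor $K_0$. By definition,

$$\|e^{tG_j}h\|_j'\le\|h\|_j\qquad\text{for all } t\ge0. \tag{6}$$

**Step 2: a transport flow.** For $\theta\in[0,e^{-a}]$, choose $l=l(\theta)\in\{1,2\}$ to minimize $|\theta-\theta_*^l|$, and put $q=(\theta-\theta_*^l)^2$. There is $\gamma>0$ such that

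$$|\theta\theta_*^{-m}-1|\ge\gamma\qquad\text{for } m\in\{-2,\dots,2\}\setminus\{l\}.$$

Indeed, for $m\le0$ we have $\theta\theta_*^{-m}\le e^{-a}$, and for $m=3-l$ we have $|\theta-\theta_*^m|\ge(\theta_*-\theta_*^2)/2$.

Let $\epsilon_0>0$ be a small number, to be fixed in terms of $K_0$ alone. Take $\phi$ from Lemma 4 with this $\gamma$ and with

$$\Theta=\theta_*^{-2},\qquad \epsilon=\epsilon_0\theta_*^4,\qquad Z=\{\theta_*^k: k=-2,-1,1,2,3,4\}.$$

Let $r=\max(6,\deg\phi)$ and $\mathcal E(\theta)=\operatorname{diag}(\theta,\dots,\theta^r)$. For $i=0,1,2$, put

$$u_i=\mathcal E(\theta_*^i)\mathbf 1,\qquad u_i^*=[\phi]^{\mathsf T}\mathcal E(\theta_*^{-i}).$$

Then $u_i^*\mathcal E(\theta)u_k=\phi(\theta\theta_*^{k-i})$. In particular, the two families are biorthogonal.

Complete $u_0,u_1,u_2$ by a rational basis $u_3,\dots,u_{r-1}$ of the common kernel of $u_0^*,u_1^*,u_2^*$. Let $\Psi(\theta)$ be the matrix of $\mathcal E(\theta)$ in this basis. Then $\Psi(e^{-t})=e^{t\Gamma}$ for a rational matrix $\Gamma$ with eigenvalues $-1,\dots,-r$. For $i,k\le2$, Lemma 4 gives

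$$|\Psi_{ik}(\theta)|\le\begin{cases}e^{-q}\le1-q/2,& i-k=l,\\ \epsilon_0q,& i-k\ne l.\end{cases} \tag{7}$$

In the second case we used the point $\theta_*^{l+k-i}$ of $Z$.

We also have $\mathcal E(\theta_*^l)u_k=u_{k+l}$ for $k\le2-l$, and $u_i^*\mathcal E(\theta_*^l)=u_{i-l}^*$ for $l\le i\le2$. Since $\Psi$ is polynomial,

$$\Psi_{ik}(\theta)=O(\sqrt q)\qquad\text{if } i\ge3,\ k\le2-l,\quad\text{or if } l\le i\le2,\ k\ge3. \tag{8}$$

**Step 3: the system.** A state consists of cells $x_j=(x_{j,0},\dots,x_{j,r-1})\in H^r$, $j\in\mathbb Z/L$, subject to

$$x_{j+1,0}=T_jx_{j,2}. \tag{9}$$

We use the $x_{j,i}$ with $i\ge1$ as coordinates, so $d=L(r-1)\dim H$. Write $\bar x_j=(x_{j,3},\dots,x_{j,r-1})$.

Under subsystem $p$, call cell $j$ *computing* if $p(j)=p$, and *moving* otherwise. For a large integer $K_*$, subsystem $p$ is defined by

$$\begin{aligned}&\dot x_j=(\Gamma\otimes I)x_j&&\text{in moving cells},\\ &\dot x_{j,1}=G_jx_{j,1},\quad \dot{\bar x}_j=-K_*\bar x_j&&\text{in computing cells}.\end{aligned}$$

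Moving and computing cells alternate, and each $T_j$ is invertible. By (9), the variables in these equations therefore form a coordinate system. Hence $A_p$ is well defined and diagonalizable with negative integer eigenvalues.

The output of subsystem $p$ consists of $\Pi_jx_{j,0}$ for the moving cells and $\bar x_j$ for the computing cells. The entries of $A_p$ and $C_p$ lie in $\mathbb Q[\omega]$. Together with Lemma 3, this gives the last assertion of the proposition. From now on $v=0$.

**Step 4: Lyapunov functions.** Let $0<\epsilon_1<1$. With "moving" and "computing" referring to subsystem $p$, define

$$V_p(x)=\sum_j\|x_{j,0}\|_j^2+\sum_{j\text{ moving}}\bigl(\|x_{j,1}\|_j'^2+\epsilon_1^{-2}\|\bar x_j\|^2\bigr)+\sum_{j\text{ computing}}\bigl(\|x_{j,1}\|_j^2+\epsilon_1^2\|\bar x_j\|^2\bigr).$$

We claim that the constants can be chosen so that

$$V_{3-p}(e^{tA_p}x)\le V_p(x)\qquad\text{for all } t\ge a. \tag{10}$$

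Let $x^+=e^{tA_p}x$ and $\theta=e^{-t}$. By (9), the first sum in either Lyapunov function equals the sum of $\|x_{j,0}\|_j^2+\|x_{j,2}\|_j'^2$ over the cells that move under $p$. Such a cell therefore contributes $\sum_k a_k^2$ to the right side of (10) and $\sum_i b_i^2$ to the left side, where

$$\begin{aligned}(a_0,a_1,a_2,a_3)&=\bigl(\|x_{j,0}\|_j,\ \|x_{j,1}\|_j',\ \|x_{j,2}\|_j',\ \epsilon_1^{-1}\|\bar x_j\|\bigr),\\ (b_0,b_1,b_2,b_3)&=\bigl(\|x^+_{j,0}\|_j,\ \|x^+_{j,1}\|_j,\ \|x^+_{j,2}\|_j',\ \epsilon_1\|\bar x^+_j\|\bigr).\end{aligned}$$

The transitions $0\to1$ and $1\to2$ use the same norm at both ends. For $0\to2$ we have $\|\cdot\|_j'\le\|\cdot\|_j$, by (6) with $t=0$. Hence (7), (8) and the triangle inequality give $b_i\le\sum_kc_{ik}a_k$, where

$$c_{ik}=\begin{cases}1-q/2,& i,k\le2,\ i-k=l,\\ K_0\epsilon_0q,& i,k\le2,\ i-k\ne l,\\ K_2\epsilon_1\sqrt q,& i=3,\ k\le2-l,\ \text{ or }\ l\le i\le2,\ k=3,\\ K_2\epsilon_1,&\text{otherwise}.\end{cases}$$

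The constant $K_2$ depends on $\Psi$ and $K_0$, but not on $\epsilon_1$.

Put $X^2=\sum_{k\le2-l}a_k^2$ and $X'^2=\sum_{l\le i\le2}b_i^2$. Let $Y^2$ and $Y'^2$ be the sums of the remaining $a_k^2$ and $b_i^2$. Choosing first $\epsilon_0$ and then $\epsilon_1$ small, we get

$$X'\le(1-q/4)X+\tfrac1{32}\sqrt q\,Y,\qquad Y'\le\tfrac1{32}(\sqrt q\,X+Y).$$

By Lemma 5,

$$\sum_ib_i^2\le(1-q/8)X^2+Y^2/2. \tag{11}$$

In a computing cell, the term in $x_{j,1}$ does not increase, by (6). The term in $\bar x_j$ does not increase once $e^{-aK_*}\le\epsilon_1^2$. This proves (10). Since $A_1$ and $A_2$ are Hurwitz, assertion (a) follows.

**Step 5: exact solutions.** Call an activation *exact* along a solution if each moving cell satisfies one of two conditions at its start:

- the cell is zero; or
- $\theta=\theta_*^l$ with $l\in\{1,2\}$, and only the components $x_{j,k}$ with $k\le2-l$ can be nonzero.

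In the second case the activation shifts these components by $l$ places and leaves zeros elsewhere in the cell.

Consider a nonzero solution with infinitely many activations, all exact. We show that it carries an orbit with $h_j\ne0$ and $\theta_j\in e^{-D_{p(j)}}\cup\{1\}$.

At $\tau_1$ every cell begins or ends a moving activation, so all $\bar x_j$ vanish. Some $x_{j,0}$ or $x_{j,1}$ is therefore nonzero. A nonzero $x_{j,1}$ reaches place $2$ within two activations. By (9), there is thus a switching instant at which some $h_j:=x_{j,0}$ is nonzero.

At that instant $x_{j-1,2}\ne0$. By exactness, cell $j-1$ cannot be moving in the activation that follows, so cell $j$ is moving. There are two cases.

- If $l=2$, the activation produces $x_{j+1,0}=T_jh_j$. This is an orbit step with $\theta_j=1$.
- If $l=1$, the vector moves to place $1$. The next activation multiplies it by $e^{tG_j}$ with $t\in D_{p(j)}$. The one after that must have $l=1$, and it produces $x_{j+1,0}=T_je^{tG_j}h_j$.

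Call the new vector $h_{j+1}$ and repeat the argument. This gives the orbit.

**Step 6: stability in (b).** Suppose that the system is not GUES on $\mathcal S_D$. The matrix $e^{tA_p}=\theta^{-A_p}$ extends continuously to the compact closure of $e^{-D_p}$.

Consider the maximum value of the appropriate Lyapunov function after $N$ activations, starting from the value $1$, with the parameters $\theta$ in these closures. It is at most $1$ by (10). If it were less than $1$ for some $N$, iteration and Proposition 2 would give GUES. So it equals $1$ for every $N$.

By compactness, there is an infinite sequence of activations along which the value stays $1$. No $\theta$ in this sequence is zero, because that would annihilate the state. The sequence therefore defines a signal in $\mathcal S_D$.

Along this solution, equality holds in (10) cell by cell. By (11), $qX^2=0$ and $Y=0$ in each moving cell, so every activation is exact. None of the shifts or computations in Step 5 increases the norm assigned to a component. Since the total is constant, each of them preserves it. Hence $\|h_j\|_j$ is constant along the orbit of Step 5. Lemma 7(b) gives $F\cap\mathbf D\ne\emptyset$.

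**Step 7: hidden solutions in (b).** Let $D$ be bounded, and suppose that there is a nonzero hidden solution. Discard its first activation. Each $\bar x_j$ vanishes while cell $j$ is computing. By continuity, it also vanishes at both ends of every activation in which the cell is moving. For such an activation,

$$\sum_{k=0}^2\mathcal E(\theta\theta_*^k)\mathbf 1\otimes x_{j,k}=\sum_{i=0}^2\mathcal E(\theta_*^i)\mathbf 1\otimes x_{j,i}^+ .$$

Since $r\ge6$, the vectors $\mathcal E(s)\mathbf 1$ for up to six distinct $s>0$ are linearly independent. Thus $x_{j,k}\ne0$ forces $\theta\theta_*^k=\theta_*^i$ for some $i\le2$, and $i>k$ because $\theta<1$. So every activation is exact.

In the orbit of Step 5, $h_j$ is the value of $x_{j,0}$ at the start of an activation in which cell $j$ is moving. At that instant $\Pi_jh_j$ is part of the output, so it is zero. Lemma 7(b) again gives $F\cap\mathbf D\ne\emptyset$. This completes (b).

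**Step 8: assertion (c).** Take the orbit of Lemma 7(c), and put $t_*=-\ln\theta_*\in D_0$. Start with $x_{1,0}=h_1$, $x_{L,2}=T_L^{-1}h_1$ and all other components zero. For $j=1,2,\dots$, activate the subsystems

$$3-p(j),\quad p(j),\quad 3-p(j)\qquad\text{for the times}\qquad t_*,\quad t_j,\quad t_*.$$

The subsystems alternate, and the signal belongs to $\mathcal S_D$. The $j$th triple of activations carries $x_{j,0}=h_j$ to $x_{j+1,0}=h_{j+1}$.

All $\bar x_i$ vanish at the switching instants, and hence throughout the activations in which they are measured. During the $j$th triple, the only moving cell that can be nonzero is cell $j$. While it moves, its components are multiples of $h_j$ or of $e^{t_jG_j}h_j$, and both vectors lie in $\ker\Pi_j$. So the solution is hidden. It is bounded away from zero because $\inf_j\|h_j\|>0$ and all dwell times are at most $b$. ∎

### 7.5. The theorems

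*Proof of Theorem 1.* For (iii)⇒(ii), take $C_1=C_2=0$ and use Proposition 1.

For (ii)⇒(i), heredity is immediate. Let $g_{N,K}(D)$ be the maximum of the expression in Proposition 1(d). Write each dwell time as $\delta_p+u_k(\Delta_p-\delta_p)$ with $u_k\in[0,1]$. The maximum is then taken over a fixed cube, the unit sphere and the two initial subsystems. Hence $g_{N,K}$ is continuous in $D$. For rational matrices it is computable, uniformly in $N$ and $K$. So

$$R=\bigcup_{N,K}\{D\in\mathcal W: g_{N,K}(D)<\tfrac12\}$$

is open in $\mathcal W$, and effectively open in the rational case.

For (i)⇒(iii), put $F=\mathcal W\setminus R$. For $D\in\mathcal W$, the set $F$ meets $\mathbf D$ exactly when some restriction in $F$ has its ranges inside those of $D$. By heredity, this happens exactly when $D\notin R$.

Choose finitely many nondegenerate closed rational intervals in $[a,b]$ such that every subinterval of $[a,b]$ of length $\varepsilon$ contains one of them. For each ordered pair $(I_1,I_2)$ of these intervals, choose a rational $c>0$ for which $D_0=I_1\cap cI_2$ is nondegenerate. Apply Proposition 3 with this $D_0$, with a positive rational interval containing $[a,b]\cup[ca,cb]$, and with the set

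$$\{(s_1,cs_2,s_3,cs_4):s\in F\}.$$

Then replace $A_2$ by $cA_2$. If $D\in R$, the resulting system is GUES and has no nonzero hidden solution. If $D\notin R$, $I_1\subseteq D_1$ and $I_2\subseteq D_2$, it has a hidden solution bounded away from zero.

Take the direct sum over all pairs $(I_1,I_2)$. Its dimension depends only on $a,b,\varepsilon$, and it is rational when $R$ is effectively open. For $D\in R$, it is GUES and has no nonzero hidden solution. For $D\in\mathcal W\setminus R$, it has a hidden solution bounded away from zero. ∎

*Proof of Corollary 1.* A nondecreasing left-continuous function is lower semicontinuous. Hence $R=\{D\in\mathcal W:\Delta_2<\psi(\delta_1)\}$ is open and hereditary. Take the pair from Theorem 1(iii). Append the scalar block $-2b/a$ to $A_1$ and the scalar block $1$ to $A_2$. The appended scalar system is GUES for every $D\in\mathcal W$, so the region is unchanged. ∎

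*Proof of Theorem 2.* Let $A_1,A_2$ be rational and Hurwitz. Their Lyapunov equations give computable exponentially decaying bounds on $\|e^{tA_p}\|$. The supremum in Proposition 2 for $D_1=D_2=[\delta,\infty[$ is therefore computable from $N$ and a rational $\delta>0$. So a program can list the rational $\delta$ for which the system is GUES. Their infimum is upper semicomputable.

Conversely, let $\tau>0$ be upper semicomputable. Multiplying both matrices by a rational $c>0$ divides the minimum dwell time by $c$, so we may assume that $\tau\in[1,2]$. Apply Proposition 3 with $[a,b]=[1,4]$, $D_0=[3,4]$ and the effectively closed set

$$F=[1,\tau]\times[3,4]^3 .$$

For $\delta\in[1,3]$ and $D_1=D_2=[\delta,\infty[$, the system is GUES if and only if $\delta>\tau$. By monotonicity in $\delta$, its minimum dwell time is $\tau$.

Finally, given a Turing machine, let $\tau=1$ if it halts and $\tau=2$ otherwise. A program for $F$ can be computed from the machine: it lists the complement of $[1,2]\times[3,4]^3$, and adds $\{s_1>1\}$ if the machine halts. An algorithm separating the two values of the minimum dwell time would thus decide the halting problem. ∎

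*Proof of Theorem 3.* Replacing each $A_p$ by $A_p+\lambda I$ multiplies the zero-input solutions and their outputs by $e^{\lambda t}$. If the original system has no nonzero hidden solution, neither does the new one, and Proposition 1 gives (E). If the original system has a hidden solution bounded away from zero, the new one satisfies (H).

For (i), apply this observation to the direct sum in the proof of Theorem 1.

For (ii), use Proposition 3 with $[a,b]=D_0=[\delta,\Delta]$. Given a Turing machine, let $F=\emptyset$ if it halts and $F=[\delta,\Delta]^4$ otherwise. A program for $F$, and hence a rational system, can be computed from the machine. This system is GUES exactly when the machine halts. After adding $\lambda I$, it satisfies (E) if the machine halts and (H) if it does not. ∎
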